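# Limits to variance reduction along contours in four and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained from smooth contours when a density in $d\ge4$ dimensions is estimated in the supremum norm on an interior ball. The density has a Lipschitz gradient, which does not vanish but has no prescribed lower bound, and its contours have uniform Hölder smoothness $\beta>2$. The minimax rate is $(n^{-1}\log n)^{2/(4+\kappa)}$, where $\kappa=\max\{1+2(d-1)/\beta,\ 2+\mu_d/\beta\}$ and $\mu_d>0$ is explicit. In one case, $d=4$ with $\beta>5$, our bounds differ by a logarithmic factor. Thus no degree of contour smoothness gives a uniform rate better than the ordinary bivariate rate $n^{-1/3}$. This barrier persists when all contours are paraboloids with a known axis. The constant $\mu_d$ equals $d-3$ for $d\le11$, and thereafter changes form infinitely often. It comes from a sharp inequality for the separation of neighbouring contours, in which the exponent $\log2/\log3$ appears.

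*AMS subject classifications:* primary 62G07; secondary 62C20, 62H12

*Keywords:* Contour; Effective dimension; Level set; Minimax rate; Nonparametric density estimation; Variance reduction

## 1. Introduction

We find the limit of what can be achieved, in four or more dimensions, by exploiting the contours of a twice differentiable density. The question arises from work of Cheng and Hall [2], who reduced the variance of a bivariate kernel estimator by averaging it along a parabola fitted to a contour. They pointed out that more accurate contour estimators should give faster rates, and that in $d$ dimensions a contour offers $d-1$ directions in which to average.

If the contours were known, averaging along them would improve the usual rate $n^{-2/(4+d)}$ to the univariate rate $n^{-2/5}$. One might expect unknown contours to be nearly as good, provided they are very smooth. We therefore keep the density at two derivatives, retain the assumption of [2] that its gradient does not vanish, and let the smoothness $\beta$ of the contours increase.

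The answer has three notable aspects. First, for $d\ge4$ the minimax exponent tends to $1/3$, not $2/5$, as $\beta\to\infty$. The obstacle is a *neck*, a place where a band of contours is squeezed together before fanning out. Secondly, the least favourable neck depends on dimension. It opens quadratically for $d\le11$, quartically for $12\le d\le 23$, and every even degree occurs eventually. Thirdly, necks determine the rate only when $\beta$ exceeds a threshold, which grows like $d^{1/(2-\log2/\log3)}$. These are statements about uniform performance. When the slope is bounded below, necks disappear and the exponent does tend to $2/5$.

The closest minimax theory of which we know is that of Juditsky, Lepski and Tsybakov [5], for composite functions $f\circ G$ in white noise. They gave a sup-norm lower bound whose exponent tends to the univariate one as $G$ becomes smoother, and attained it when both smoothness indices are at most 2. In that model all contours belong to a single smooth function $G$, whereas we constrain each contour separately. Wu and Maggioni [12] obtained intrinsic-dimensional rates, under integrated loss, when the regression mean is constant on the normal fibres of a manifold. Tsybakov [10] found optimal rates for estimating one smooth level set. Variance reduction by a constant factor was pursued by Cheng, Peng and Wu [3], and rates without structural assumptions go back to Stone [9].

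Several of our tools are borrowed. The estimator is of the minimum-distance, multiresolution type used by Yatracos [13] and Nemirovski [6]. The convexity argument in Section 5.3 is related to the excess mass method [8,10]. We also use a geometric form of Glaeser's inequality [4], and a doubling device familiar from partial differential equations [7].

Section 2 describes the model and the estimator, and explains informally why necks matter. The theorems are stated in Section 3. Section 4 gives numerical values of the exponents and the extremal surfaces, and Section 5 contains the proofs.

## 2. Methodology

### 2.1. The model

Throughout, $d\ge4$, $m=d-1$ and $\beta>2$. Let $\mathcal S$ be the open unit ball of $\mathbb R^d$, and $\mathcal S_r$ the concentric closed ball of radius $r$. We observe independent $X_1,\dots,X_n$ with density $g$, and measure error by $\|f\|=\sup_{\mathcal S_{1/2}}|f|$.

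A *frame at $x$* is a Cartesian coordinate system $(u,v)\in\mathbb R^m\times\mathbb R$ with origin $x$. For a function $\varphi(u)$, let $\|\varphi\|_\beta$ be the sum of the suprema of its derivatives of orders $1,\dots,\lceil\beta\rceil-1$ and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest of these derivatives. Let $\mathcal G=\mathcal G(\beta,B)$ be the class of densities satisfying the following conditions.

$(C_1)$ On $\mathcal S$ we have $g\le B$ and $|\nabla g|\le B$, and $\nabla g$ is Lipschitz with constant $B$.

$(C_2)$ $\nabla g$ does not vanish on $\mathcal S$.

$(C_3)$ For each $x\in\mathcal S$, in a frame at $x$ with $v$-axis along $\nabla g(x)$, there is a function $\varphi$ on $\{|u|\le1/B\}$ with $\varphi(0)=0$ and $\|\varphi\|_\beta\le B$, such that $g=g(x)$ on the part of its graph lying in $\mathcal S$.

### 2.2. The estimator

A *slab* is a subset of $\mathcal S$ which, in some frame, has the form
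$$E=\{(u,v):u\in U,\ P_1(u)<v<P_2(u)\},$$
where $U$ is an open ball and $P_1,P_2$ are polynomials of degree less than $\beta$. Slabs resemble the supports of the sausage-shaped kernels of [2], except that their thickness may vary.

Write $|E|$ for volume and $\mathbb P_n$ for the empirical measure. Put $\sigma_n^2=n^{-1}\log n$ and
$$Z(f)=\sup_{\text{slabs }E}\frac{|\mathbb P_n(E)-\int_Ef|}{\sigma_n|E|^{1/2}+\sigma_n^2}.$$
Fix a sequence that is dense in $\mathcal G$ for uniform convergence on $\mathcal S$. Our estimator $\tilde g$ is the first member of the sequence with $Z(\tilde g)\le\inf_{\mathcal G}Z+1$. Its purpose is to identify the optimal rate, and we make no claim about computational efficiency.

### 2.3. Why necks limit performance

This subsection is heuristic. Suppose $g$ rises by $h^2$ across a band of contours whose thickness above $u$ is about $h+|u|^2$. Translating the band vertically by $h$ changes $g(0)$ by about $h^2$. Above $u$, however, the change is only $h^3/(h+|u|^2)$, so the squared $L^2$ distance between the two densities is at most of order $h^6\int|u|^{-2}\,du$. The integral converges at the origin when $d\ge4$, which is why these dimensions form a separate case. The translation cannot then be detected reliably if $h=n^{-1/6}$.

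When $\beta$ is finite, a translation by $\Delta$ can be confined to $|u|\le\Delta^{1/\beta}$, making it still harder to detect. At a neck of slope $A$ we need only $\Delta=h^2/A$, and this favours steep necks. But a steep neck cannot open quickly without violating the bound on second derivatives. It must open like $|u|^4$, or $|u|^6$, and so on. The rate is fixed by the balance between these two effects.

## 3. Theoretical properties

### 3.1. Separation of contours

For integers $k\ge0$ define
$$p_k=\min_{j\ge0}\frac{3^j+k}{2^j},\tag{3.1}$$
the minimum being over integers. It is attained at $j\ge1$ when $3^{j-1}\le k\le3^j$, and at $j=0$ when $k\le1$. The sequence is concave and strictly increasing, and begins $1,2,\frac52,3,\frac{13}4,\frac72$. For $k\ge1$ we have $p_k\asymp k^{1-\log2/\log3}$.

Our first result says how fast a neck can open. Unless otherwise indicated, positive constants $c,C,r_0$, and those implicit in $\lesssim$, depend only on $d$, $\beta$ and $B$.

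**Theorem 3.1.** *Let $g\in\mathcal G$, $x\in\mathcal S_{3/4}$ and $A=|\nabla g(x)|/B$. In a frame at $x$ with $v$-axis along $\nabla g(x)$, let $v=\varphi_t(u)$ describe the contour at level $g(x)+Bt$. Then for $0<a\le cA^2$ and $0<R\le r_0$,*
$$\max_{|u|\le R}\{\varphi_a(u)-\varphi_{-a}(u)\}\lesssim\sum_{0\le k<\beta/2}\min(1,aA^{-p_k})R^{2k}+R^\beta.\tag{3.2}$$

The surfaces in Section 4.2 attain the sum in (3.2), up to a constant factor.

### 3.2. The optimal rate

Put $\alpha_k=1/(p_k-1)$ for $k\ge1$, and define
$$\mu_d=\max_{1\le k<m/2}(m-2k)(2-\alpha_k),\qquad \kappa_0=1+\frac{2m}\beta,\qquad\kappa=\max\Big(\kappa_0,\ 2+\frac{\mu_d}\beta\Big).\tag{3.3}$$

**Theorem 3.2.** *Let $d\ge4$, $\beta>2$ and $B\ge B_0(d,\beta)$. For all sufficiently large $n$,*
$$\sup_{g\in\mathcal G}E_g\|\tilde g-g\|\le C(n^{-1}\log n)^{2/(4+\kappa)},\tag{3.4}$$
$$\inf_{\hat g}\sup_{g\in\mathcal G}E_g|\hat g(0)-g(0)|\ge c\,n^{-2/(4+\kappa)},\tag{3.5}$$
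*where the infimum is over all estimators. If $d\ge5$, or if $d=4$ and $\beta\le5$, then also*
$$\inf_{\hat g}\sup_{g\in\mathcal G}E_g\|\hat g-g\|\ge c\,(n^{-1}\log n)^{2/(4+\kappa)}.\tag{3.6}$$

Thus $\kappa$ takes the place of $d$ in the classical rate. It always lies strictly between 2 and $d$, and tends to 2 as $\beta\to\infty$. For $d=4$ and $\beta>5$ we have not determined whether the logarithm in (3.4) is needed.

### 3.3. The case of slopes bounded below

Let $\mathcal G_\tau$ consist of those $g\in\mathcal G$ with $|\nabla g|\ge\tau$ on $\mathcal S_{3/4}$.

**Theorem 3.3.** *Let $d\ge4$, $\beta>2$ and $B\ge B_0(d,\beta)$, and fix a sufficiently small $\tau>0$. Then (3.4) and (3.6) hold with $(\mathcal G,\kappa)$ replaced by $(\mathcal G_\tau,\kappa_0)$, the constants depending also on $\tau$.*

The estimator does not use $\tau$. Every fixed member of $\mathcal G$ lies in some $\mathcal G_\tau$, and so is eventually estimated at the rate given by $\kappa_0$. Theorem 3.2 shows that this rate fails to hold uniformly, by a power of $n$, exactly when
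$$\beta>\beta_d\equiv2m-\mu_d .$$

### 3.4. The case of quadratic contours

The barrier is not caused by error in approximating contours. Fix a frame at the origin. Let $\mathcal P(B)$ be the class of densities satisfying $(C_1)$ and $(C_2)$ for which every contour in $\mathcal S$ has an equation $v=c_1+c_2|u|^2$ with $|c_2|\le1$. For such densities the quadratic contour model of [2] is exact.

**Theorem 3.4.** *Let $d\ge4$ and let $B$ be sufficiently large. Over $\mathcal P(B)$ the minimax risk at the origin is at least $cn^{-1/3}$, and the minimax risk for $\|\cdot\|$ is $O(n^{-1/3+\xi})$ for each $\xi>0$.*

## 4. Examples

### 4.1. Numerical values

In the maximum defining $\mu_d$, term $k+1$ exceeds term $k$ if and only if
$$m>2k+\frac{2(2-\alpha_{k+1})}{\alpha_k-\alpha_{k+1}}.$$
Since $\alpha_k$ is convex and decreasing, the right-hand side increases by more than 2 at each step. Hence every $k\ge1$ is the unique maximiser in some dimension. Table 1 lists the first four regimes.

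**Table 1.** Least favourable necks.

| Dimension | Degree $2k$ | Slope $h^{\alpha_k}$ | $\mu_d$ | $\beta_d$ |
|---|---|---|---|---|
| $4\le d\le11$ | 2 | $h$ | $d-3$ | $d+1$ |
| $11\le d\le23$ | 4 | $h^{2/3}$ | $\frac43(d-5)$ | $\frac23(d+7)$ |
| $23\le d\le63$ | 6 | $h^{1/2}$ | $\frac32(d-7)$ | $\frac12(d+17)$ |
| $63\le d\le81$ | 8 | $h^{4/9}$ | $\frac{14}9(d-9)$ | $\frac49(d+27)$ |

In general,
$$\beta_d=\min_{1\le k<m/2}\{4k+(m-2k)\alpha_k\}\asymp d^{1/(2-\log2/\log3)}$$
as $d\to\infty$. The exponent is about $0.730$.

### 4.2. Surfaces with necks

Fix $k\ge0$ and $1\le m'\le m$, and let $0<A\le1$. Put $a_i=A^{p_i}$, $q(u)=u_1^2+\dots+u_{m'}^2$ and
$$\Phi(t,u)=\frac tA+\sum_{i=1}^k\tanh(t/a_i)\,q(u)^i.\tag{4.1}$$
The equation $v=\Phi(t,u)$ defines a smooth function $t(u,v)$, with polynomial contours and with slope $A$ at the origin. We show in Section 5.5 that its second derivatives stay bounded on $\mathcal S$ as $A\to0$. Over $|u|\le R$, the largest gap between its contours at levels $\pm a$ is of exact order
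$$\sum_{i=0}^k\min(1,aA^{-p_i})R^{2i},\qquad a\le A.$$
On taking $k$ to be the largest integer below $\beta/2$, we obtain the sum in (3.2).

## 5. Proofs

Let $\mathcal F=\{g/B:g\in\mathcal G\}$. On $\mathcal S$, each $f\in\mathcal F$ satisfies $0\le f\le1$ and $|\nabla f|\le1$, and $\nabla f$ is 1-Lipschitz. Write $\nu=\nabla f/|\nabla f|$.

### 5.1. Local representation of contours

**Lemma 5.1.** *There is $r_0\in(0,\frac1{16})$ with the following property. Let $f\in\mathcal F$ and $x\in\mathcal S_{3/4}$, and take a frame at $x$ whose unit $v$-vector is at distance $\theta\le r_0$ from $\nu(x)$. Then $\partial_vf>0$ on $Q=\{|u|\le r_0,\ |v|\le r_0\}$. For $|s|\le r_0/2$, the contour through $(0,s)$ is, within $Q$, the graph of a function $\varphi$ on $\{|u|\le r_0\}$ satisfying*
$$\|\varphi\|_\beta\lesssim1,\qquad|\nabla\varphi(0)|\lesssim\theta+|s|^{1/2}.$$

**Proof.** Let $y,z\in\mathcal S_{7/8}$, with $f(y)\ne f(z)$ and with $|y-z|=\delta^2$ small. In the frame of $(C_3)$ at $y$, the contour through $y$ is a graph on which $|v|\lesssim|u|^2$. Let $\omega$ be the length of the projection of $\nu(y)$ onto the tangent plane at $z$.

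By $(C_3)$, the contour through $z$ contains a curve $z+se+O(s^2)$, $|s|\le\delta$, where $e$ is a unit vector with $e\cdot\nu(y)=\omega$. The ends of this curve have $v=\pm\omega\delta+O(\delta^2)$. It cannot cross the contour through $y$, so $\omega\lesssim\delta$.

By $(C_2)$ and continuity of $\nu$, the restriction $f(y)\neq f(z)$ may be dropped, and $\nu$ cannot reverse its orientation between $y$ and $z$. Therefore
$$|\nu(y)-\nu(z)|\lesssim|y-z|^{1/2}.$$
For small $r_0$ it follows that $\partial_vf>0$ on $Q$ and that contours there have slope at most $\frac14$. Hence they are graphs as claimed, and the bound on $\nabla\varphi(0)$ holds. In a neighbourhood of fixed size of each of its points, such a graph is a slightly rotated copy of a graph from $(C_3)$. The implicit function theorem therefore bounds $\|\varphi\|_\beta$. $\square$

### 5.2. Proof of Theorem 3.1

Let $f=g/B$. Since $\partial_vf(0,v)\ge A/2$ for $|v|\le r_0A/2$, Lemma 5.1 provides $\varphi_t$ for $|t|\le r_0A^2/4$. All levels below lie in this range.

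Put $w_a=\varphi_a-\varphi_{-a}$. For fixed $u$ let $y(t)=\partial_vf(u,\varphi_t(u))$ and $J(u)=1/y(0)$. As $\partial_vf$ is 1-Lipschitz and $\partial_t\varphi_t=1/y$, we have
$$|y(t)^2-y(0)^2|\le2|t|,\qquad w_a(u)=\int_{-a}^a\frac{dt}{y(t)}.$$
In particular $w_a\ge2a(J^{-2}+2a)^{-1/2}$. These relations give
$$w_a(u)\le a^{1/2}\ \Longrightarrow\ J(u)\le a^{-1/2},\tag{5.1}$$
$$aJ(u)^2\le\tfrac14\ \Longrightarrow\ |w_a(u)-2aJ(u)|\lesssim a^2J(u)^3.\tag{5.2}$$

For a unit vector $e\in\mathbb R^m$, let $W_a(r)=w_a(re)+w_a(-re)$. This dominates $w_a(re)$ and is even in $r$. Hence
$$W_a(r)=\sum_{0\le k<\beta/2}\gamma_k(a)r^{2k}+O(r^\beta),\qquad|\gamma_k(a)|\lesssim1,\qquad\gamma_0(a)\lesssim a/A,\tag{5.3}$$
the last bound coming from (5.2). All estimates below are uniform in $e$.

For $j\ge1$ define
$$\rho_j=A^{1/2^j},\qquad K_j=A^{-(3/2)^{j-1}}.$$
We prove by induction that, whenever $3^{j-1}<\beta/2$, there is a constant $\varepsilon_j\in(0,r_0]$ such that
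$$J(u)\lesssim K_j\quad\text{for }|u|\le\varepsilon_j\rho_j,\tag{5.4}$$
$$|\gamma_k(a)|\lesssim aA^{-(3^j+k)/2^j}+\rho_j^{\beta-2k}\quad\text{for }3^{j-1}\le k<\beta/2\text{ and all }a.\tag{5.5}$$
Only finitely many $j$ are involved. Assume the statements for all smaller indices, and write $N=3^{j-1}$, so that $K_j=\rho_j^{-2N}$.

If $1\le k<N$, apply (5.5) with the index $i<j$ for which $3^{i-1}\le k<3^i$. Since $\rho_i\le\rho_j$, this gives $|\gamma_k(a)|\lesssim aA^{-p_k}+\rho_j^{\beta-2k}$. Using the index $j-1$ in (3.1), we see that $A^{-p_k}\rho_j^{2k}\le K_j$ for every $k\ge0$. The terms of (5.3) with $k\ge N$, and the remainder, are $O(r^{2N})$. Thus for $r\le\varepsilon\rho_j$ and $\varepsilon\le r_0$,
$$W_a(r)\lesssim aK_j+\varepsilon^2\rho_j^\beta+(\varepsilon\rho_j)^{2N}\lesssim aK_j+\varepsilon^2/K_j,$$
with constants not depending on $\varepsilon$. Take $a=\varepsilon^2/K_j^2$, which is at most $\varepsilon^2A^2$. Then $W_a(r)\lesssim\varepsilon a^{1/2}$. For a sufficiently small $\varepsilon=\varepsilon_j$, (5.1) yields (5.4).

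Next let $N\le k<\beta/2$, and put
$$b=\eta A^{(3^j+k)/2^j}=\eta\rho_j^kK_j^{-3/2},$$
where $\eta$ is a small constant. If $a\ge b$ then (5.5) follows from $|\gamma_k|\lesssim1$. Suppose $a<b$. Since $bK_j^2=\eta\rho_j^{k-N}\le\eta$, (5.4) allows us to apply (5.2) at both $a$ and $b$. We obtain
$$|W_a(r)-(a/b)W_b(r)|\lesssim abK_j^3,\qquad0\le r\le\varepsilon_j\rho_j.$$
By (5.3), the polynomial $\sum_i\{\gamma_i(a)-(a/b)\gamma_i(b)\}r^{2i}$ is therefore $O(abK_j^3+\rho_j^\beta)$ on this interval. Equivalence of norms on polynomials of bounded degree gives
$$|\gamma_k(a)|\lesssim a/b+abK_j^3\rho_j^{-2k}+\rho_j^{\beta-2k}.$$
The middle term equals $\eta^2a/b$. This proves (5.5) and completes the induction.

It remains to deduce (3.2). If $R\le\varepsilon_1\rho_1$ and $a\le cA^2$, then (5.4) and (5.2) give $w_a\lesssim a/A$, which is the term $k=0$.

Otherwise let $j\ge1$ be the least index with $R\le\rho_{j+1}$. Then $\rho_j\lesssim R$ and $R^2\le\rho_j$. Consider $1\le k<\beta/2$. If $k\le3^j$, we use (5.5) with an index $i\le j$ satisfying $3^{i-1}\le k\le3^i$, and obtain
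$$|\gamma_k(a)|R^{2k}\lesssim\min(1,aA^{-p_k})R^{2k}+R^\beta.$$
If $k>3^j$, we use (5.5) with index $j$, and obtain
$$|\gamma_k(a)|R^{2k}\lesssim\min\{R^{2k},\ aK_j^{3/2}(R^2/\rho_j)^k\}+R^\beta.$$
This minimum is nonincreasing in $k$, and at $k=3^j$ it equals the corresponding term of (3.2). Substitution in (5.3) finishes the proof. $\square$

### 5.3. A stability inequality

**Proposition 5.2.** *Let $f_0,f_1\in\mathcal F$ and $D=f_1-f_0$. Suppose that $\sigma$ is sufficiently small and*
$$\Big|\int_ED\Big|\le\sigma|E|^{1/2}+\sigma^2\quad\text{for every slab }E.\tag{5.6}$$
*Then $\|D\|\lesssim\sigma^{4/(4+\kappa)}$. If $Bf_0$ or $Bf_1$ lies in $\mathcal G_\tau$, then $\kappa$ may be replaced by $\kappa_0$, with constants depending on $\tau$.*

**Proof.** A first consequence of (5.6) is that, for $0<\eta\le1$,
$$D\ge\eta\text{ on a slab }E,\text{ or }D\le-\eta\text{ on }E\quad\Longrightarrow\quad\sigma^2\gtrsim\eta^2|E|.\tag{5.7}$$

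*Step 1: Localisation.* Since $D$ is 2-Lipschitz, (5.7) applied to small cylinders shows that $M=\sup_{\mathcal S_{3/4}}|D|\lesssim\sigma^{2/(d+2)}$.

Start from any $x_0\in\mathcal S_{1/2}$ with $D(x_0)\ne0$. If some point within distance $|D(x_i)|^{1/(4\beta)}$ of $x_i$ has $|D|>2|D(x_i)|$, call it $x_{i+1}$. While the points remain in $\mathcal S_{3/4}$, the steps have total length $O(M^{1/(4\beta)})<\frac14$. So they never leave $\mathcal S_{3/4}$, and the process stops at some point $x$.

Write $|D(x)|=h^2\ge|D(x_0)|$, and note that $h$ is small. After interchanging $f_0$ and $f_1$ if necessary, and subtracting a common constant, we have
$$f_0(x)=0,\qquad f_1(x)=h^2,\qquad|D|\le2h^2\ \text{ within distance }h^{1/(2\beta)}\text{ of }x.\tag{5.8}$$
It suffices to prove that $\sigma^2\gtrsim h^{4+\kappa}$.

Taylor expansion over distance $h$ shows that $|\nabla D(x)|\le4h$. Put $A=|\nabla f_0(x)|$ and $\lambda=h^{1/\beta}$, so that $\lambda^2\ge h$. We use a frame at $x$ with $v$-axis along $\nabla f_0(x)$, and write $\varphi_{i,t}$ for the contour of $f_i$ at level $t$.

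*Step 2: Detecting a displacement of contours.* Suppose Lemma 5.1 applies to both functions in this frame. Suppose too that there are an interval $[t_-,t_+]$, of length $L\in[h^2/3,1]$, and numbers $0<\Delta\le h$ and $T$, such that:

* for each $t\in[t_-,t_+]$, both $\varphi_{i,t}(0)$ are $O(\lambda)$, and $\varphi_{0,t}(0)-\varphi_{1,t}(0)\ge\Delta$;
* any two of these contours differ by at most $T$ on $\{|u|\le\Delta^{1/\beta}\}$.

We claim that then
$$\sigma^2\gtrsim(L\Delta)^2\Delta^{m/\beta}/T.\tag{5.9}$$

Define
$$s(u)=L^{-1}\int_{t_-}^{t_+}\{\varphi_{0,t}(u)-\varphi_{1,t}(u)\}\,dt,\qquad\Psi(y)=(y-t_-)_+-(y-t_+)_+.$$
Both $f_i$ increase in $v$, so Fubini's theorem gives $Ls(u)=\int_{-r_0}^{r_0}\{\Psi(f_1)-\Psi(f_0)\}\,dv$. By convexity,
$$D\,1(f_0>t)\le(f_1-t)_+-(f_0-t)_+\le D\,1(f_1>t).$$
Using this at $t_-$ and $t_+$ we find that, with oriented integrals,
$$\int_{\varphi_{0,t_-}(u)}^{\varphi_{1,t_+}(u)}D\,dv\ \le\ Ls(u)\ \le\ \int_{\varphi_{1,t_-}(u)}^{\varphi_{0,t_+}(u)}D\,dv.\tag{5.10}$$

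Let $\ell=\varepsilon\Delta^{1/\beta}$, where $\varepsilon$ is a small constant. On $\{|u|\le\ell\}$, the function $s$ and each of the contours is within $O(\varepsilon^\beta\Delta)$ of its Taylor polynomial at 0. The Taylor polynomial of $s$ is at least $\Delta$ at the origin. By Markov's inequality for polynomials, its modulus is at least $\Delta/2$ on some ball $U\subset\{|u|\le\ell\}$ of radius $c\ell$. Hence $s$ has constant sign on $U$, and $|s|\ge\Delta/4$ there.

It follows that one of the outer members of (5.10) has an integral over $U$ of modulus at least $L\Delta|U|/4$. Replace its two limits by their Taylor polynomials. By (5.8) this alters the integral by $O(h^2\varepsilon^\beta\Delta|U|)$, which is at most $L\Delta|U|/8$ for small $\varepsilon$.

The new integral is a difference of integrals over two slabs, one for each ordering of the polynomials. Since $\Delta\le T$, each slab has volume $O(T|U|)$. So (5.6) gives
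$$L\Delta|U|\lesssim\sigma(T|U|)^{1/2}+\sigma^2.$$
As $L\Delta\le T$, this implies (5.9).

*Step 3: The case $A\ge\Lambda h$, where $\Lambda$ is a large constant.* The two unit normals at $x$ differ by at most $8/\Lambda$, so Lemma 5.1 applies to both functions. Put $a=Ah/32$. For large $\Lambda$ we have $a\ge2h^2$, and Theorem 3.1 applies to $f_0$ with $2a$ in place of $a$.

On the segment $u=0$, $|v|\le h$ we have $\partial_vf_0\ge A/2$ and $\partial_vf_1\le2A$. Thus $|\varphi_{0,t}(0)|\le2|t|/A$ for $|t|\le2a$. By (5.8), if $|t|\le a$ then $\varphi_{1,t}$ lies between $\varphi_{0,-2a}$ and $\varphi_{0,2a}$ over $|u|\le\lambda$. Moreover $D(0,v)\ge h^2/2$ for $|v|\le h/16$, and therefore
$$\varphi_{0,t}(0)-\varphi_{1,t}(0)\ge\Delta\equiv h^2/(4A),\qquad|t|\le a.$$

Step 2 applies with $L=2a$, so that $L\Delta=h^3/64$. The number $T$ is supplied by (3.2) with $R=\Delta^{1/\beta}$. The remainder $R^\beta\le h$ is absorbed by the term $k=0$. Writing $A=h^\alpha$, with $0\le\alpha\le1$, we obtain
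$$\sigma^2\gtrsim\min_{0\le k<\beta/2}h^{4+F_k(\alpha)},\qquad F_k(\alpha)=2+\frac{(m-2k)(2-\alpha)}\beta-\{1-\alpha(p_k-1)\}_+.$$

Now $F_0\le\kappa_0$, and $F_k\le2$ if $2k\ge m$. If $1\le k<m/2$, then $F_k$ is linear on $[0,\alpha_k]$ and decreasing on $[\alpha_k,1]$, with $F_k(0)\le\kappa_0$ and $F_k(\alpha_k)\le2+\mu_d/\beta$. Hence $F_k\le\kappa$ in every case, as required.

If either density lies in $\mathcal G_\tau$, then $A\ge\tau/(2B)$ for small $h$, so the present case is the only one. Then $T\lesssim h$ and $\Delta\asymp h^2$, and (5.9) gives $\sigma^2\gtrsim h^{4+\kappa_0}$.

*Step 4: The case $A<\Lambda h$.* We show that
$$\sigma^2\gtrsim h^6\lambda^{m-2}.\tag{5.11}$$
This suffices because $\mu_d\ge m-2$. In view of (5.7) and $\lambda^2\ge h$, (5.11) holds whenever $D\ge h^2/3$ on a cylinder of volume at least $c\lambda^{m+2}$.

Let $\nu_0,\nu_1$ be the unit normals at $x$, and $\vartheta=|\nu_1-\nu_0|/2$. Suppose first that $\vartheta\ge\Lambda_1\lambda$, where $\Lambda_1$ is a large constant. Apply Lemma 5.1 to each function in its own frame. For $|y|\le r_0$, measured from $x$, it shows that $f_0(y)\le0$ if $\nu_0\cdot y\le-C|y|^2$, and that $f_1(y)\ge h^2$ if $\nu_1\cdot y\ge C|y|^2$.

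Consider the cylinder with centre $\lambda(\nu_1-\nu_0)/(2\vartheta)$, axis parallel to $\nu_0$, radius $\lambda/8$ and height $2\lambda^2$. Its points satisfy
$$|y|\le2\lambda,\qquad\nu_0\cdot y\le-\vartheta\lambda+\lambda^2,\qquad\nu_1\cdot y\ge\tfrac12\vartheta\lambda-\lambda^2.$$
Hence $D\ge h^2$ on the cylinder, and (5.11) follows.

Suppose finally that $\vartheta<\Lambda_1\lambda$. Lemma 5.1 then applies to both functions in our frame. Put $H=\Lambda_2\lambda^2$. Over $|u|\le\lambda$, a contour of either function through $(0,s)$, with $|s|\le H$, departs from height $s$ by at most
$$C(\Lambda_1+\Lambda_2^{1/2}+1)\lambda^2\le H/4,$$
provided the constant $\Lambda_2$ is large enough. There are three possibilities.

If $f_0(0,H)\le2h^2/3$, then $f_0\le2h^2/3$ and $f_1\ge h^2$ on the cylinder $\{|u|<\lambda,\ H/4<v<3H/4\}$, giving (5.11).

If $f_1(0,-H)\ge h^2/3$, then $f_1\ge h^2/3$ and $f_0\le0$ on the reflection of that cylinder in $v=0$, with the same conclusion.

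Otherwise, for all $t\in[h^2/3,2h^2/3]$,
$$-H<\varphi_{1,t}(0)<0<\varphi_{0,t}(0)<H.$$
Since $f_0(0,v)\le\Lambda hv+v^2/2$ for $v\ge0$, we have in fact $\varphi_{0,t}(0)\ge ch$. Step 2, with $L=h^2/3$, $\Delta=ch$ and $T=3H$, gives (5.11). $\square$

### 5.4. Proof of the upper bounds

Each slab is defined by three polynomial inequalities of bounded degree, so the slabs form a Vapnik–Chervonenkis class. We use the relative deviation inequalities [1, Theorem 5.1]. These state that, for a class with shatter coefficient $\mathcal N$, each of
$$\sup_E\frac{\mathbb P(E)-\mathbb P_n(E)}{\mathbb P(E)^{1/2}},\qquad\sup_E\frac{\mathbb P_n(E)-\mathbb P(E)}{\mathbb P_n(E)^{1/2}}$$
is at most $2[n^{-1}\{\log\mathcal N(2n)+\log(4/\delta)\}]^{1/2}$, with probability at least $1-\delta$.

Here $\mathcal N$ grows polynomially and $\mathbb P(E)\le B|E|$. Taking $\delta=1/n$, we see that $Z(g)\le C$, and hence $Z(\tilde g)\le C+1$, with probability at least $1-2/n$. On this event $g/B$ and $\tilde g/B$ satisfy (5.6), with $\sigma$ a constant multiple of $\sigma_n$. Off the event the loss is at most $B$. Proposition 5.2 now gives (3.4) and its version in Theorem 3.3.

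For every $\beta$, the class $\mathcal P(B)$ is contained in some $\mathcal G(\beta,B')$. Since $\kappa\to2$ as $\beta\to\infty$, the upper bound in Theorem 3.4 follows. $\square$

### 5.5. Proof of the lower bounds

*Step 1: Construction.* Let $h$ be small and fix $0\le k<m/2$. In (4.1) take $A=h^{\alpha_k}$ if $k\ge1$, and $A=1$ if $k=0$. Take $m'=m-1$ if $2k<m-1$, and $m'=m$ otherwise, so that always $2k<m'$. Put
$$a=Ah,\qquad\Delta=h^2/A,\qquad\ell=\Delta^{1/\beta}.$$
Then $A\ge h$ and $a\Delta=h^3$. Also $a=a_k$ when $k\ge1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. For $z\in\mathbb R^m$ with $q(z)=0$ and $|z|\le\frac14$, define
$$\Phi_z(t,u)=\Phi(t,u)+\varepsilon\Delta\,\chi(t/a)\,\chi(|u-z|/\ell).\tag{5.12}$$
Write $J=\partial_t\Phi=I_0+\dots+I_k$, where
$$I_0=1/A,\qquad I_i=a_i^{-1}\operatorname{sech}^2(t/a_i)\,q^i\quad(i\ge1).$$
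Since $\Delta/a=h/A^2\le1/A\le J$, we have $\partial_t\Phi_z\asymp J$ for a small constant $\varepsilon\le\frac12$. So the equation $v=\Phi_z(t,u)$ defines a smooth function $t_z(u,v)$.

*Step 2: Smoothness.* On $|u|\le2$, the norms $\|\Phi(t,\cdot)\|_\beta$ and $\|\Phi_z(t,\cdot)\|_\beta$ are bounded uniformly in $t$ and $h$, because $\Delta=\ell^\beta$. Implicit differentiation gives $\partial_vt=1/J$ and $\nabla_ut=-\nabla_u\Phi/J$. It also bounds all second derivatives of $t$ by a constant multiple of
$$J^{-1}+|\nabla_uJ|J^{-2}+|\partial_tJ|J^{-3}.$$
As $J\ge1$, it is enough to verify that
$$|\nabla_uJ|\lesssim J^2,\qquad|\partial_tJ|\lesssim J^3.\tag{5.13}$$

For $i\ge1$ we have $|\nabla_uI_i|\lesssim I_iq^{-1/2}$. If $q\ge A^2$, this is at most $J/A\le J^2$. If $q<A^2$, it is at most $A^{2i-1-p_i}\le A^{-1}\le J^2$, since $p_i\le1+i$.

Next, $|\partial_tI_i|\le2I_i/a_i$. Write $i=i_1+i_2+i_3$, with each part equal to $\lfloor i/3\rfloor$ or $\lceil i/3\rceil$. If $3^{j-1}\le i\le3^j$ with $j\ge1$, the minimum in (3.1) is attained at $j-1$ for each part. Hence
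$$p_{i_1}+p_{i_2}+p_{i_3}=2p_i,\qquad\text{that is,}\qquad a_{i_1}a_{i_2}a_{i_3}=a_i^2.$$
For $i=1$ this gives $I_1/a_1=I_0^2I_1\le J^3$. For $i\ge2$ every part is smaller than $i$, so $a_i\le a_{i_l}/3$ for small $h$. Since $e^{-2|y|}\le\operatorname{sech}^2y\le4e^{-2|y|}$, we conclude that
$$I_i/a_i\le4I_{i_1}I_{i_2}I_{i_3}\le4J^3.$$
This proves (5.13).

The perturbation in (5.12) adds $O(\Delta/a^2)=O(A^{-3})$ to $\partial_tJ$. It adds $O\{\Delta/(a\ell)\}=O(A^{-2})$ to $\nabla_uJ$, because $\ell\ge h$. So (5.13) holds for $\partial_t\Phi_z$ as well.

On $\mathcal S$ we have $|t|\le1$ and $|t_z|\le1$. Define $g=(3+t)/(8|\mathcal S|)$ on $\mathcal S$, and spread the remaining mass, which is at least $\frac12$, uniformly on a fixed unit cube disjoint from $\mathcal S$. Define $g_z$ from $t_z$ in the same way.

For $B\ge B_0(d,\beta)$ these densities satisfy $(C_1)$ and $(C_2)$. Their contours are graphs with bounded $\|\cdot\|_\beta$, so the implicit function theorem gives $(C_3)$. When $k=0$ they lie in $\mathcal G_\tau$ for small $\tau$, since then $\partial_t\Phi_z\asymp J=1$.

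*Step 3: Distances.* At the point $(z,0)$ we have $t=0$ and $t_z=-\varepsilon h^2$. Thus
$$|g_z(z,0)-g(z,0)|\gtrsim h^2.\tag{5.14}$$

The functions $t_z$ and $t$ agree unless $|u-z|<\ell$ and both lie in $[-a,a]$. For fixed $u$, computing the area between their graphs in two ways gives
$$\int|t_z-t|\,dv=\int|\Phi_z-\Phi|\,dt\le2a\Delta=2h^3.$$
Moreover $|t_z-t|\le\Delta/\min_{|t|\le a}J$. This is $O(h^3/q^k)$ if $k\ge1$, and $O(h^2)$ if $k=0$. Hence
$$\int(t_z-t)^2\,dv\lesssim\begin{cases}h^6q(u)^{-k},&k\ge1,\\ h^5,&k=0.\end{cases}\tag{5.15}$$

Since $2k<m'$ and $q(z)=0$, the integral of $q^{-k}$ over $|u-z|<\ell$ is $O(\ell^{m-2k})$. The density $g$ is bounded below on its support. The squared difference of the masses on the cube is bounded by a multiple of $\int_{\mathcal S}(g_z-g)^2$. Bounding Kullback–Leibler divergence by chi-squared divergence, we obtain
$$\mathrm{KL}(g_z,g)\lesssim h^{4+\kappa_k},\tag{5.16}$$
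where $\kappa_0$ is as in (3.3) and $\kappa_k=2+(m-2k)(2-\alpha_k)/\beta$ for $k\ge1$.

*Step 4: Testing.* We use two standard results [11, Theorems 2.2 and 2.5]. If two hypotheses are $2s$ apart and the divergence between their sample distributions is bounded, the minimax risk is at least a constant multiple of $s$. The same holds for a base hypothesis and $N\to\infty$ alternatives, all mutually $2s$ apart, if each alternative has sample divergence at most $\frac1{10}\log N$ from the base.

Choose $k$ with $\kappa_k=\kappa$. Taking $z=0$ and $h^{4+\kappa}=1/n$ in (5.14) and (5.16) proves (3.5).

Under the conditions for (3.6), $k$ can be chosen with $2k<m-1$. Indeed, if $d=4$ and $\beta\le5$ we take $k=0$. If $d\ge5$, the term $k=1$ in $\mu_d$ is at least 2, whereas a term with $2k=m-1$ is less than 2.

With this choice $q$ vanishes on the $u_m$-axis. We may therefore select $N\asymp1/\ell$ admissible points $z$, spaced $2\ell$ apart. The corresponding perturbations are nonzero on disjoint subsets of $\mathcal S$. By (5.14), $g$ and the $g_z$ are mutually at distance at least $ch^2$ in $\|\cdot\|$. Take $h^{4+\kappa}=c'n^{-1}\log n$ with $c'$ small. Since $\log N\asymp\log n$, (3.6) follows from (5.16). The same argument with $k=0$ proves the lower bound in Theorem 3.3.

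For Theorem 3.4 take $k=1$, $A=h$ and $q=|u|^2$, and omit the last factor in (5.12). The perturbed contours are the paraboloids
$$v=t/h+\varepsilon h\,\chi(t/h^2)+\tanh(t/h^2)\,|u|^2,$$
and the unperturbed ones correspond to $\varepsilon=0$. By Step 2, both densities lie in $\mathcal P(B)$. Results (5.14), with $z=0$, and (5.15) are unchanged. Since $m\ge3$, the divergence is at most a constant multiple of
$$h^6\int_{|u|\le1}|u|^{-2}\,du\lesssim h^6.$$
Taking $h=n^{-1/6}$ gives the lower bound $cn^{-1/3}$. $\square$
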